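# Factorization Machines with TI Regularization for Low-rank Feature Interactions: Two Thresholds and a Gaussian Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization machines (FMs) represent interaction weights by a sum of $k$ rank-one terms. The triangle inequality (TI) regularizer of Atarashi, Oyama, and Kurihara penalizes these terms separately, as a substitute for the $\ell_1$ norm of their sum. The known exactness guarantees let $k$ grow with the number of features. In this paper, we ask how accurate the substitute is when $k$ depends only on the rank $r$ of the target. For user–item data and an absolute loss of weight $\Lambda>1$, we determine the limit of the worst ratio between the two optimal objective values. For $k=\exp(r^a)$, the limit is $\Lambda$ if $a<1/2$ and $1$ if $a>1$. For every $1/2<a<1$ it is one and the same constant $\gamma(\Lambda)$, which is given by a one-dimensional Gaussian problem and grows like $\sqrt{\pi\log\Lambda}$. The main tool is a structure theorem: every real matrix of rank $r$ can be cut into $\exp(\sqrt r\,\mathrm{polylog}\,r)$ submatrices whose entries are nearly Gaussian.

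## 1 Introduction

Factorization machines (FMs) [1] assign a weight to each pair of features through a parameter matrix $\boldsymbol P\in\mathbb R^{d\times k}$. Each of the $k$ columns contributes a rank-one term to the weights. The model is economical when $k$ does not have to grow with the number $d$ of features.

To select interactions, one would like to penalize the $\ell_1$ norm of the weights. Atarashi, Oyama, and Kurihara [2] replaced this penalty by the *TI regularizer*, which is easier to optimize because it charges each column separately. The price is that terms which cancel are still charged. They proved that, without weight decay, the off-diagonal form of their regularizer reproduces $\ell_1$-regularized quadratic regression (QR) once $k\ge d(d-1)/2$. This guarantee does not use the assumption behind FMs, namely that the target has low rank.

In this paper, we ask: **if the target has rank $r$, how many columns does the TI regularizer need in order to behave like the $\ell_1$ norm, regardless of $d$?** We answer this for two categorical fields, such as users and items. There are two thresholds, at $\log k\approx\sqrt r$ and at $\log k\approx r$. Between them, additional columns do not improve the limiting worst case, and a shifted matrix of Gaussian inner products is asymptotically the hardest target.

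Section 2 reviews the models, and Section 3 states the result. Sections 4 and 5 give the upper and lower bounds. Section 6 contains extensions, Section 7 discusses related work, and Section 8 concludes. The longer proofs are in Appendix A. Table 1 summarizes the answer.

**Table 1.** The worst ratio of the TI optimum to the $\ell_1$-regularized QR optimum as $r\to\infty$.

| Number of columns | Limit | Interpretation |
|---|---|---|
| $\log k=o(\sqrt r)$ | $\Lambda$ | no better than the zero model |
| $\sqrt r\log^{51}r\le\log k=o(r)$ | $\gamma(\Lambda)$ | a fixed amount of cancellation |
| $\log k/r\to\infty$ | $1$ | as good as the $\ell_1$ norm |

**Notation.** For vectors and matrices, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. We write $M_+$ for the positive part of a symmetric matrix $M$. A *rectangle* is a product set $A\times B$, and $\mu|_A$ is the distribution $\mu$ conditioned on $A$. The letter $g$ denotes a standard normal variable. Unless stated otherwise, asymptotic notation refers to $r\to\infty$ and is uniform over all matrices and their sizes.

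## 2 Factorization Machines and TI-sparse Factorization Machines

### 2.1 Factorization Machines on Two Fields

Let $X$ and $Y$ be finite sets of users and items, and let $d=|X|+|Y|$. An instance $(x,y)$ is encoded by two one-hot vectors. Split the $s$-th column of $\boldsymbol P$ into $\boldsymbol a_s\in\mathbb R^X$ and $\boldsymbol b_s\in\mathbb R^Y$. We omit the linear term, so the matrix of predictions is $\sum_{s=1}^k\boldsymbol a_s\boldsymbol b_s^\top$. QR instead has one free weight for each pair $(x,y)$.

### 2.2 TI-sparse Factorization Machines

The TI regularizer of [2] is
$$\|\boldsymbol P^\top\|_{1,2}^2=\sum_{s=1}^k\big(\|\boldsymbol a_s\|_1+\|\boldsymbol b_s\|_1\big)^2 .$$
Rescaling $\boldsymbol a_s$ and $\boldsymbol b_s$ reciprocally preserves the predictions. The best rescaling turns the regularizer into $4\sum_s\|\boldsymbol a_s\|_1\|\boldsymbol b_s\|_1$. Hence a quarter of the regularizer bounds the $\ell_1$ norm of the prediction matrix from above. If $k\ge\min(|X|,|Y|)$, equality is reached by using one term for each row or column [3].

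## 3 The Cost of a Dimension-free Rank Hyperparameter

### 3.1 Worst-case Ratio

Fix $\Lambda>1$, the inverse of the regularization strength. For a fully observed target $\boldsymbol W\in\mathbb R^{X\times Y}$, the optimal value of the TI-sparse FM with the absolute loss is
$$\mathrm{TI}_k(\boldsymbol W)=\min_{\boldsymbol P\in\mathbb R^{d\times k}}\ \Lambda\Big\|\boldsymbol W-\sum_s\boldsymbol a_s\boldsymbol b_s^\top\Big\|_1+\frac14\|\boldsymbol P^\top\|_{1,2}^2 .$$
The corresponding QR value is $\min_{\boldsymbol W'}\Lambda\|\boldsymbol W-\boldsymbol W'\|_1+\|\boldsymbol W'\|_1=\|\boldsymbol W\|_1$. We study
$$D_\Lambda(r,k)=\sup\frac{\mathrm{TI}_k(\boldsymbol W)}{\|\boldsymbol W\|_1},$$
where the supremum is over nonzero real matrices of any size and of rank at most $r$. The triangle inequality gives $D_\Lambda\ge1$, and the zero model gives $D_\Lambda\le\Lambda$.

### 3.2 Gaussian Constant and Main Result

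Call a measurable function $F:\mathbb R\to[-\Lambda,\Lambda]$ *feasible* if $|\mathbb E F(g+\tau)|\le1$ for all $\tau\in\mathbb R$. Define
$$\Gamma(m)=\max_{F\text{ feasible}}\mathbb E[(m+g)F(g)],\qquad \gamma(\Lambda)=\sup_{m\in\mathbb R}\frac{\Gamma(m)}{\mathbb E|m+g|}.$$

**Theorem 1.** *Fix $\Lambda>1$, and let $r\to\infty$ with $k=k(r)$.*

1. *If $\log k=o(\sqrt r)$, then $D_\Lambda(r,k)\to\Lambda$.*
2. *If $\sqrt r\log^{51}r\le\log k=o(r)$, then $D_\Lambda(r,k)\to\gamma(\Lambda)$.*
3. *If $\log k/r\to\infty$, then $D_\Lambda(r,k)\to1$.*

The next proposition shows that the three limits are distinct.

**Proposition 2.** *We have $1<\gamma(\Lambda)<\Lambda$, and $\gamma(\Lambda)/\sqrt{\pi\log\Lambda}\to1$ as $\Lambda\to\infty$. Moreover,*
$$\Gamma(m)=\inf\Big\{\sum_i|c_i|+\Lambda\,\mathbb E\Big|m+g-\sum_ic_ie^{\tau_ig-\tau_i^2/2}\Big|\Big\},\tag{1}$$
*where the infimum is over finite families of real numbers $c_i,\tau_i$.*

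Part 3 of Theorem 1 is a standard net argument. The $\ell_1$ unit sphere of the row space has an $\varepsilon$-net with at most $(3/\varepsilon)^r$ points. Replace each nonzero row by its norm times the net point nearest to its direction. Each net point gives one rank-one term, and the objective is at most $(1+\Lambda\varepsilon)\|\boldsymbol W\|_1$. The rest of the paper proves parts 1 and 2.

## 4 Upper Bound by Gaussian Partitions

### 4.1 Kernel Form

Give $X\times Y$ a product distribution $q_0=\mu_0\otimes\nu_0$ of full support. A *kernel* is a function on $X\times Y$, and its norms are the $L_p(q_0)$ norms. If $V(x,y)=W_{xy}/q_0(x,y)$, then $V$ has the same rank as $\boldsymbol W$ and $\|V\|_1=\|\boldsymbol W\|_1$. By Section 2.2, $\mathrm{TI}_k(\boldsymbol W)$ equals
$$\mathrm{TI}_k(V):=\inf_{a_s,b_s}\ \Lambda\Big\|V-\sum_{s=1}^ka_s(x)b_s(y)\Big\|_1+\sum_{s=1}^k\|a_sb_s\|_1 .\tag{2}$$
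This functional is $\Lambda$-Lipschitz in $L_1$.

### 4.2 Stable Kernels

Let $r$ be large, and put
$$n=\lceil\log_2r\rceil+1,\qquad\delta=n^{-9},\qquad t=n^{20}\sqrt r .$$
A subset of $X$ or $Y$ is *large* if its measure is at least $e^{-t}$. A rectangle is large if both of its sides are.

Let $H$ be a kernel of rank at most $r$ with $\|H\|_2=1$. Write its singular value decomposition as $H=\sum_js_ju_j(x)v_j(y)$, with $s_j>0$, and put $S=\operatorname{diag}(s_j)$. For a distribution $\mu$ on $X$, define the lost variance
$$\Delta(\mu)=\operatorname{tr}\big(S^2-S\operatorname{Cov}_\mu(u)S\big)_+\in[0,1].$$
Define $\Delta(\nu)$ on $Y$ in the same way, using $v$. The covariance matrix is concave in the distribution, so $\Delta$ is convex.

**Definition 3.** The kernel $H$ is *stable* if there are $X_0\subseteq X$ and $Y_0\subseteq Y$, each of measure at least $1-\delta$, such that $\Delta(\mu_0|_A)\le\delta$ and $\Delta(\nu_0|_B)\le\delta$ for all large $A\subseteq X_0$ and $B\subseteq Y_0$.

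Every low-rank kernel splits into stable pieces.

**Theorem 4.** *Let $V$ have rank at most $r$, with $r$ sufficiently large. There is a partition of $X\times Y$ into at most $\exp(2n^{50}\sqrt r)$ rectangles $R$, with numbers $m_R\in\mathbb R$, $\sigma_R\ge0$ and kernels $H_R$, such that*
$$\Big\|V-\sum_R1_R\,(m_R+\sigma_RH_R)\Big\|_1\le\frac{\|V\|_2}{r}.$$
*Whenever $\sigma_R>0$, the kernel $H_R$ is stable with respect to $q_0|_R$.*

The central step is to show that the exponentials in (1), applied to a stable kernel, are nearly sums of rank-one terms without cancellation. For $\rho\ge1$, fix a smooth, compactly supported $\psi_\rho:\mathbb R\to[0,1]$ that equals $1$ on $[-\rho,\rho]$. Set
$$F_\tau(w)=\psi_\rho(w-\tau)\,e^{\tau w-\tau^2/2}.$$

**Theorem 5.** *Fix $\rho$ and $\tau$. For every stable $H$, there is a convex combination $K$ of at most $\lceil e^{3t}\rceil$ functions $1_R/q_0(R)$, with each $R$ a large rectangle, such that*
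$$\|F_\tau(H)-K\|_1\le\rho^{-2}+o(1).$$

Although stability concerns only covariances, it determines the limiting distribution of the entries.

**Corollary 6.** *The distribution of $H(x,y)$ under $q_0$ converges weakly to the standard normal distribution, uniformly over stable kernels.*

*Proof.* These distributions are tight because $\mathbb EH^2=1$. Since $\mathbb EK=1$, every limit point $w$ satisfies $|\mathbb EF_\tau(w)-1|\le\rho^{-2}$ for all $\rho$ and $\tau$. Let $\rho\to\infty$. Fatou's lemma and $\psi_\rho\le1$ give $\mathbb Ee^{\tau w}=e^{\tau^2/2}$ for all $\tau$. ∎

Theorem 4 and Corollary 6 together are the structure theorem described in the abstract.

### 4.3 Proof of the Upper Bound in Part 2

Fix $\varepsilon>0$ and put $k_0=\lfloor e^{4t}\rfloor$. We claim that, for large $r$, every stable $H$ and every $m\in\mathbb R$ satisfy
$$\mathrm{TI}_{k_0}(m+H)\le(\gamma(\Lambda)+\varepsilon)\,\|m+H\|_1.\tag{3}$$
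Suppose not, and take counterexamples with $r\to\infty$ and $m\to m_*\in[-\infty,\infty]$. If $m_*$ is infinite, the single constant term $m$ has objective at most $|m|+\Lambda$, while $\|m+H\|_1\ge|m|-1$. This is a contradiction.

If $m_*$ is finite, fix a finite family $c_i,\tau_i$. Use $\sum_ic_iK_i$ in (2), where $K_i$ is given by Theorem 5 for $\tau_i$. By Corollary 6 and uniform integrability,
$$\limsup\mathrm{TI}_{k_0}(m+H)\le(1+\Lambda\rho^{-2})\sum_i|c_i|+\Lambda\,\mathbb E\Big|m_*+g-\sum_ic_iF_{\tau_i}(g)\Big| .$$
Let $\rho\to\infty$ and optimize over the family. By (1), the limit superior is at most $\Gamma(m_*)$. Since $\|m+H\|_1\to\mathbb E|m_*+g|$, this is again a contradiction, and (3) follows.

Now let $\boldsymbol W$ have rank at most $r$, with $\|\boldsymbol W\|_1=1$, and delete its zero rows and columns. Choose
$$\mu_0(x)=\sum_y|W_{xy}|,\qquad\nu_0(y)=\sum_x|W_{xy}|.$$
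All row and column means of $|V|$ are then $1$. By the Schur test, the singular values of $V$ are at most $1$, so $\|V\|_2\le\sqrt r$.

Apply Theorem 4. On each rectangle use (3), rescaled by $\sigma_R$, or use a single constant term if $\sigma_R=0$. Extend all terms by zero and add them. For large $r$ there are at most $\exp(\sqrt r\log^{51}r)$ terms, and their objective is at most
$$(\gamma(\Lambda)+\varepsilon)(1+r^{-1/2})+\Lambda r^{-1/2}.\qquad∎$$

## 5 Lower Bounds by Gaussian Inner Products

Let $x,y$ be independent standard Gaussian vectors in dimension $p=r-1$, and put $z=\langle x,y\rangle/\sqrt p$. Definition (2) also makes sense on this probability space. Finitely valued approximations of $x$ and $y$ give finite kernels of rank at most $r$ that converge to $m+z$ in $L_1$. Every decomposition of such a kernel lifts to Gaussian space. Therefore
$$D_\Lambda(r,k)\ge\frac{\mathrm{TI}_k(m+z)}{\mathbb E|m+z|}.\tag{4}$$

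We use the following variant of a theorem of Chakrabarti and Regev [4].

**Lemma 7.** *Condition each of $x$ and $y$ on a set of Gaussian measure at least $e^{-\ell}$, where $1\le\ell\le p/4$. On a suitable probability space there are a random variable $\tau$ and an independent standard normal variable $g$ with*
$$\mathbb E|\tau|\le8\ell/\sqrt p,\qquad\mathbb E|z-\tau-g|=O\big(\sqrt{\ell/p}\big).$$

*Proof of the lower bounds in Theorem 1.* Fix a Lipschitz function $F$ with $|F|\le\Lambda$, and put $\ell=\log(r^2k)$. Let $\beta$ be the supremum of $|\mathbb E[F(z)\mid A\times B]|$ over sets $A,B$ of measure at least $e^{-\ell}$.

Given terms $a_sb_s$ in (2), define
$$A_0=\{x:|a_s(x)|\le rk\|a_s\|_1\text{ for all }s\},$$
and define $B_0$ likewise. By Markov's inequality, both sets have measure at least $1-1/r$. Put $Z=F(z)1_{A_0\times B_0}$. We have
$$a_s1_{A_0}=\int_0^{rk\|a_s\|_1}\big(1_{A_0\cap\{a_s>w\}}-1_{A_0\cap\{a_s<-w\}}\big)\,dw .$$
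The measures of these level sets integrate to at most $\|a_s\|_1$. Those of measure below $e^{-\ell}$ contribute at most $2\|a_s\|_1/r$. Expanding $b_s1_{B_0}$ in the same way gives $|\mathbb E[Za_sb_s]|\le(\beta+4\Lambda/r)\|a_sb_s\|_1$. Consequently,
$$\mathbb E[Z(m+z)]\le\Lambda\Big\|m+z-\sum_sa_sb_s\Big\|_1+\Big(\beta+\frac{4\Lambda}r\Big)\sum_s\|a_sb_s\|_1 .$$
The left side tends to $\mathbb E[(m+g)F(g)]$, uniformly over decompositions. Thus, whenever $\limsup\beta\le1$, (4) yields
$$\liminf D_\Lambda(r,k)\ge\frac{\mathbb E[(m+g)F(g)]}{\mathbb E|m+g|}.\tag{5}$$

If $\log k=o(\sqrt r)$ and $F$ is odd, Lemma 7 gives $\beta\to0$. Take $m=0$ and let $F$ approach $\Lambda\operatorname{sign}$. This proves part 1.

If $\log k=o(r)$ and $F$ is feasible, Lemma 7 gives $\beta\le1+o(1)$. Any feasible function is the almost everywhere limit of its averages over short intervals, and these averages are feasible and Lipschitz. Optimizing (5) over $F$ and $m$ completes part 2. ∎

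## 6 Extensions to Related Objectives

### 6.1 Other Losses

Let $\mathcal L$ be a loss on prediction matrices that is $\Lambda$-Lipschitz for $\|\cdot\|_1$. This allows missing entries and noisy labels. For $\log k\ge\sqrt r\log^{51}r$, the upper bound gives
$$\inf_{\boldsymbol P}\ \mathcal L\Big(\sum_s\boldsymbol a_s\boldsymbol b_s^\top\Big)+\frac14\|\boldsymbol P^\top\|_{1,2}^2\ \le\inf_{\operatorname{rank}\boldsymbol W\le r}\mathcal L(\boldsymbol W)+(\gamma(\Lambda)+o(1))\|\boldsymbol W\|_1 .$$
The lower bounds also hold for the smooth Huber loss. It differs from the absolute loss by a bounded amount per entry, which becomes negligible when the target is scaled up.

### 6.2 Prescribed Accuracy

Suppose that we require $\|\boldsymbol W-\sum_s\boldsymbol a_s\boldsymbol b_s^\top\|_1\le\varepsilon\|\boldsymbol W\|_1$ and minimize $\sum_s\|\boldsymbol a_s\|_1\|\boldsymbol b_s\|_1/\|\boldsymbol W\|_1$. In the middle regime, the worst value is
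$$(1+o(1))\sqrt{\pi\log(1/\varepsilon)},$$
where first $r\to\infty$ and then $\varepsilon\to0$. For the upper bound, take $\Lambda=\varepsilon^{-1}\log(1/\varepsilon)$ in Theorem 1. For the lower bound, take $\Lambda=1/\varepsilon$.

## 7 Related Work

Bach, Mairal, and Ponce [3] studied penalties of the form (2) and identified their limit as $k\to\infty$. Their exactness result, like that of Atarashi et al. [2], requires $k$ to grow with the matrix size. Balan and Jiang [5] and Bandeira, Mixon, and Steinerberger [6] studied the corresponding penalty for positive semidefinite decompositions. There, a gap remains even with unlimited $k$. Entrywise $\ell_1$ low-rank approximation [7] controls the error but not the cancellation among terms.

In Banach space theory, Pełczyński and Tomczak-Jaegermann [8] studied the length of optimal nuclear representations. Figiel, Johnson, and Schechtman [9] proved that well-bounded exact factorizations of the natural embedding of $\ell_2^r$ into $L_1$ through an $L_1$ space require exponential dimension. For general real matrices, the dimension-free constant-factor constructions known to us use $e^{O(r)}$ terms, as the net argument does. Theorem 1 lowers the exponent to $\sqrt r\,\mathrm{polylog}\,r$ when a small entrywise $\ell_1$ error is allowed, and it finds the optimal constant.

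The exponent $\sqrt r$ also occurs in work on the log-rank conjecture. Lovett [10] and Sudakov and Tomon [11] showed that Boolean matrices of rank $r$ have constant rectangles of density $2^{-O(\sqrt r\log r)}$ and $2^{-O(\sqrt r)}$, respectively. Hunter, Milojević, Sudakov, and Tomon [12] treated bounded nonnegative integer entries. For real matrices, nearly constant rectangles of this size need not exist, as Lemma 7 shows. Our partition has Gaussian pieces instead, and it makes no assumption on the entries. The weak regularity lemma [13] uses far fewer pieces, but it controls only the cut norm.

Several ideas in the proofs come from elsewhere. Chakrabarti and Regev [4] discovered that projections of large Gaussian sets resemble mixtures of shifted normals. We derive the form we need from Talagrand's inequality [14]. Our use of small tilts and their entropy cost is inspired by Eldan's stochastic localization [15]. The proof of Theorem 5 uses the Stein operator $F\mapsto wF-F'$ and Maurey's sampling argument.

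## 8 Conclusion

We have determined how well the TI regularizer substitutes for the $\ell_1$ norm on low-rank user–item targets. It first gives a nontrivial worst-case guarantee at about $\exp(\sqrt r)$ columns, and the guarantee then stays at the Gaussian constant until the number of columns is exponential in $r$. The results are asymptotic and concern global optima. They do not provide a training algorithm.

Two questions remain open: (i) the behavior inside the two transition windows, including the true power of the logarithm, which we have not optimized, and (ii) the analogue for general feature vectors, where positive semidefiniteness of $\boldsymbol P\boldsymbol P^\top$ is an additional restriction.

## References

[1] S. Rendle. Factorization machines. *ICDM*, 2010.

[2] K. Atarashi, S. Oyama, and M. Kurihara. Factorization machines with regularization for sparse feature interactions. arXiv:2010.09225.

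[3] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

[4] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. arXiv:1009.3460.

[5] R. Balan and F. Jiang. Factorization of positive-semidefinite operators with absolutely summable entries. arXiv:2409.20372.

[6] A. S. Bandeira, D. G. Mixon, and S. Steinerberger. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154.

[7] Z. Song, D. P. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. arXiv:1611.00898.

[8] A. Pełczyński and N. Tomczak-Jaegermann. On the length of faithful nuclear representations of finite rank operators. *Mathematika* 35, 1988.

[9] T. Figiel, W. B. Johnson, and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, II. *Pacific J. Math.* 150, 1991.

[10] S. Lovett. Communication is bounded by root of rank. *J. ACM* 63, 2016.

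[11] B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524.

[12] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

[13] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[14] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[15] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.

[16] F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.* 361, 2010.

## Appendix A Proofs

**Additional Notation.** A kernel is *additive* if it has the form $h(x)+h'(y)$. Let $q=\mu\otimes\nu$ be a product distribution. The orthogonal projection of a kernel $V$ onto the additive kernels in $L_2(q)$ is its row mean plus its column mean minus its overall mean. We write $\overline V$ for $V$ minus this projection, and $\mathcal N_q(V)$ for the sum of the singular values of $\overline V$ in $L_2(q)$. Norms and inner products of barred kernels are taken in $L_2(q)$. If $V$ has rank at most $r$, then $\mathcal N_q(V)\le\sqrt r\,\|\overline V\|_2$. Finally, $\mathrm{KL}(q)=\mathrm{KL}(\mu\|\mu_0)+\mathrm{KL}(\nu\|\nu_0)$.

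### A.1 Gaussian Constant

*Proof of Proposition 2.* Replace $m+g$ in the right side of (1) by an arbitrary integrable function of $g$. This defines a norm lying between the $L_1$ norm and $\Lambda$ times that norm. Since $\mathbb E[F(g)e^{\tau g-\tau^2/2}]=\mathbb EF(g+\tau)$, its dual unit ball is the set of feasible functions. The Hahn–Banach theorem gives (1) and shows that the maximum defining $\Gamma$ is attained.

The ratio $\Gamma(m)/\mathbb E|m+g|$ is continuous and at least $1$. It tends to $1$ as $|m|\to\infty$, because $\Gamma(m)\le|m|+\Lambda$. It could equal $\Lambda$ only if $\Lambda\operatorname{sign}(m+\cdot)$ were feasible, which large shifts rule out. Hence $\gamma<\Lambda$.

Next, let $F(w)=\operatorname{sign}(w)1_{\{|w|\le L\}}/\Pr(|g|\le L/2)$. This function is feasible for large $L$, because the centered interval has the largest Gaussian measure among intervals of length $L$. For large $L$,
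$$\frac{\mathbb E[gF(g)]}{\mathbb E|g|}=\frac{1-e^{-L^2/2}}{\Pr(|g|\le L/2)}>1 .$$
Hence $\gamma>1$.

Put $\xi=\sqrt{2\log\Lambda}$. The function $F(w)=\Lambda\sin(\xi w)$ is feasible and has $\mathbb E[gF(g)]=\xi$. Thus $\gamma\ge\xi\sqrt{\pi/2}=\sqrt{\pi\log\Lambda}$.

Conversely, let $F$ be feasible and set $\Theta(\tau)=\mathbb E[F(g)e^{\tau g-\tau^2/2}]$. This entire function satisfies $|\Theta|\le1$ on $\mathbb R$ and $|\Theta(a+ib)|\le\Lambda e^{b^2/2}$. The three-lines theorem gives $|\Theta(a+ib)|\le e^{\xi|b|}$ for $|b|\le\xi$. By Montel's theorem, as $\Lambda\to\infty$ any sequence of functions $\Theta(\cdot/\xi)$ has a locally uniformly convergent subsequence. Its limit has exponential type at most $1$ and is bounded by $1$ on $\mathbb R$, so Bernstein's inequality bounds its derivative on $\mathbb R$ by $1$. Hence $|\Theta'(0)|\le(1+o(1))\xi$ as $\Lambda\to\infty$, uniformly in $F$. Since
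$$\mathbb E[(m+g)F(g)]=m\Theta(0)+\Theta'(0),\qquad\mathbb E|m+g|\ge\max\big(|m|,\sqrt{2/\pi}\big),$$
we obtain $\gamma\le1+(1+o(1))\sqrt{\pi\log\Lambda}$. ∎

### A.2 Partition into Stable Kernels

*Proof of Theorem 4.* We maintain a partition, with a constant $m_R$ and a residual kernel $V_R$ of rank at most $r$ on each rectangle. Initially there is one rectangle, with constant $0$ and residual $V$. A rectangle is *finished* if $V_R=0$ or $V_R/\|V_R\|_2$ is stable. Norms and singular values on $R$ refer to $q_0|_R$.

Put $\alpha=1-1/n$ and $\Psi(V_R)=(\sum_js_j^{2\alpha})^{1/(2\alpha)}$, where the $s_j$ are the singular values of $V_R$. If $\sum_js_j^2=1$, then $1\le\sum_js_j^{2\alpha}\le r^{1/n}\le2$. Therefore $\|V_R\|_2\le\Psi(V_R)\le2\|V_R\|_2$.

**Splitting the rows.** Consider an unfinished rectangle. Write its conditional distribution as $\mu_0\otimes\nu_0$, and scale so that $\|V_R\|_2=1$. By symmetry, suppose that no set $X_0$ satisfies Definition 3. Choose a maximal disjoint family of large row sets $A$ with $\Delta(\mu_0|_A)>\delta$. Its union has measure greater than $\delta$, since otherwise the complement would serve as $X_0$. Adding the complement gives a partition into at most $e^t+1$ sets, with
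$$\mathbb E_A\,\Delta(\mu_0|_A)^2\ge\delta^3 .$$

On each part $A$, subtract the column means $h_A(y)=\mathbb E[V_R(x,y)\mid x\in A]$. The new residual has rank at most $r$. Its squared singular values are the eigenvalues of $M_A=S\operatorname{Cov}_{\mu_0|_A}(u)S$, and $\mathbb E_AM_A\preceq S^2$.

The weighted AM–GM inequality gives $w^\alpha\le(2\alpha-1)w+2(1-\alpha)\sqrt w$ for $w\ge0$ (compare [16]). For $a\ge0$ and $0<b\le1$, it follows that
$$a^\alpha\le(1-\alpha)b^\alpha+\alpha b^{\alpha-1}a-\tfrac1n\big(\sqrt a-\sqrt b\big)^2 .$$
Apply this to each pair of eigenvalues of $M_A$ and $S^2$. Summing, with the squared inner products of the eigenvectors as weights, gives
$$\operatorname{tr}M_A^\alpha\le(1-\alpha)\operatorname{tr}S^{2\alpha}+\alpha\operatorname{tr}(S^{2\alpha-2}M_A)-\tfrac1n\|M_A^{1/2}-S\|_F^2 .$$
If $\Pi$ projects onto the positive eigenspace of $S^2-M_A$, then
$$\Delta(\mu_0|_A)=\|S\Pi\|_F^2-\|M_A^{1/2}\Pi\|_F^2\le2\|M_A^{1/2}-S\|_F .$$
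Averaging over $A$, we obtain
$$\mathbb E_A\operatorname{tr}M_A^\alpha\le\operatorname{tr}S^{2\alpha}-\frac{\delta^3}{4n}\le\Big(1-\frac{n^{-28}}8\Big)\operatorname{tr}S^{2\alpha}.$$

**Rounding the column means.** Round $h_A(y)$ to a nearest multiple of $r^{-2}$ if $|h_A(y)|\le r^2$, and replace it by $0$ otherwise. Since $\mathbb E_{A,y}h_A^2\le1$, the mean absolute error is at most $2r^{-2}$. Split the columns according to the rounded value, and add that value to $m_R$. This creates at most $2r^4+1$ column sets for each $A$.

This split does not increase the mean of $\sum_js_j^{2\alpha}$. Indeed, that sum equals $\operatorname{tr}\big(M_A^{1/2}\,\mathbb E_\nu[vv^\top]\,M_A^{1/2}\big)^\alpha$, which is concave in the column distribution $\nu$. By Jensen's inequality, the two splits multiply the mean of $\Psi$ by at most $\exp(-n^{-28}/16)$.

**Iteration.** Perform $n^{30}$ rounds, splitting every unfinished rectangle in each round. On finished rectangles write $V_R=\sigma_RH_R$ with $\sigma_R=\|V_R\|_2$. On the others set $\sigma_R=0$. The discarded residuals have total $L_1$ norm at most $2e^{-n^2/16}\|V\|_2$. The rounding errors total at most $4n^{30}r^{-2}\|V\|_2$. For large $r$, the sum is at most $\|V\|_2/r$. The number of rectangles is at most
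$$\big((e^t+1)(2r^4+1)\big)^{n^{30}}\le\exp(2n^{50}\sqrt r).\qquad∎$$

### A.3 Second-order Conditions for Product Distributions

**Lemma 8.** *Let $G$ be a kernel, let $\mathcal V$ be a finite family of kernels, and let $\theta,\eta>0$ and $\kappa=\eta/\theta$. Suppose that $q$ maximizes*
$$\mathbb E_qG-\theta\sum_{V\in\mathcal V}\mathcal N_q(V)-\eta\,\mathrm{KL}(q)$$
*among product distributions supported in a given rectangle. Let $V\in\mathcal V$ and $\sigma=\|\overline V\|_2$. Let $h$ be a function of $x$ alone or of $y$ alone, with $\mathbb E_qh=0$. Then*
$$|\mathbb E_q[G\overline V]|\le\eta\,\mathcal N_q(V),\qquad|\mathbb E_q\overline V^{\,3}|\le4\kappa\sigma^2,\qquad|\mathbb E_q[h\overline V^{\,2}]|\le2\sqrt{\kappa\sigma^3\,\mathbb E_qh^2}.$$

*Proof.* All expectations are under $q=\mu\otimes\nu$ unless indicated. On its support, write the singular value decomposition $\overline V=\sum_js_ju_jv_j$. The functions $u_j,v_j$ have mean zero. Put $S=\operatorname{diag}(s_j)$, $f=S^{1/2}u$, and $f'=S^{1/2}v$. For any $q'=\mu'\otimes\nu'$ with the same support and any symmetric matrix $Q$, the factorization bound for the trace norm gives
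$$\mathcal N_{q'}(V)\le\tfrac12\big(\mathbb E_{\mu'}f^\top e^{-Q}f+\mathbb E_{\nu'}f'^\top e^Qf'\big).\tag{6}$$

For mean-zero $h(x)$ and $h'(y)$, consider the two distributions $(1\pm\varepsilon h)\mu\otimes(1\pm\varepsilon h')\nu$, with matching signs. Averaged over the sign, $\mathbb EG$ increases by $\varepsilon^2\mathbb E[Ghh']$, and $\mathrm{KL}$ increases by $\frac{\varepsilon^2}2(\mathbb Eh^2+\mathbb Eh'^2)+O(\varepsilon^4)$. By (6) with $Q=0$, no trace norm increases on average. Maximality therefore implies
$$|\mathbb E[Ghh']|\le\tfrac\eta2(\mathbb Eh^2+\mathbb Eh'^2).$$
Taking $h=u_j$ and $h'=v_j$, and summing with weights $s_j$, proves the first bound.

Now take $h'=0$, and put $B=\mathbb E[hff^\top]$ and $Q_{ij}=B_{ij}/(s_i+s_j)$. For the chosen $V$, use $\pm\varepsilon Q$ in (6). The average of the two bounds is
$$\operatorname{tr}S+\frac{\varepsilon^2}2\operatorname{tr}(Q^2S-QB)+O(\varepsilon^4)=\operatorname{tr}S-\frac{\varepsilon^2}4\sum_{i,j}\frac{B_{ij}^2}{s_i+s_j}+O(\varepsilon^4).$$
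Maximality now gives
$$\sum_{i,j}\frac{s_is_j}{s_i+s_j}\big(\mathbb E[hu_iu_j]\big)^2\le2\kappa\,\mathbb Eh^2.\tag{7}$$
The same holds on $Y$. Since $\mathbb E[h\overline V^{\,2}]=\sum_js_j^2\,\mathbb E[hu_j^2]$, the third bound follows from the diagonal terms of (7), the Cauchy–Schwarz inequality, and $\sum_js_j^3\le\sigma^3$.

For the second bound, let $T_{ijl}=\mathbb E[u_iu_ju_l]$ and $T'_{ijl}=\mathbb E[v_iv_jv_l]$. Nesbitt's inequality states that, for positive $a,b,c$,
$$abc\le\frac23\Big(a^2\frac{bc}{b+c}+b^2\frac{ac}{a+c}+c^2\frac{ab}{a+b}\Big).$$
Using the symmetry of $T$, and then (7) with $h=u_l$, we get
$$\sum_{i,j,l}s_is_js_lT_{ijl}^2\le2\sum_ls_l^2\sum_{i,j}\frac{s_is_j}{s_i+s_j}T_{ijl}^2\le4\kappa\sigma^2 .$$
The same bound holds for $T'$. Apply the Cauchy–Schwarz inequality to $\mathbb E\overline V^{\,3}=\sum_{i,j,l}s_is_js_lT_{ijl}T'_{ijl}$. ∎

### A.4 Variance under a Change of Distribution

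Let $H=\sum_js_ju_jv_j$ be as in Section 4.2. For $1\le l<n$, let $J_l=\{j:2^{-l}<s_j\le2^{1-l}\}$, and let $J_n$ contain the remaining indices. Put
$$H_l=\sum_{j\in J_l}s_ju_jv_j,\qquad\sigma_l^2=\sum_{j\in J_l}s_j^2 .$$
Then $|J_l|\le4^l$ for $l<n$, and $\sigma_n^2\le1/r$. For $q=\mu\otimes\nu$, define
$$\Delta_q=\Delta(\mu)+\Delta(\nu)+\frac1r,\qquad\mathcal E_q=\sum_{l=1}^n\|\overline H_l\|_2^2-1 .$$

**Lemma 9.** *We have $\mathcal E_q\ge-4n\Delta_q$. If $\zeta:=\mathcal E_q+5n\Delta_q\le1$, then $\|\overline H\|_2^2=1+O(n^2\zeta^{1/3})$.*

*Proof.* For positive semidefinite $A,B$ and diagonal $D$,
$$\operatorname{tr}(ADBD)\ge\operatorname{tr}D^2-\|D\|_{\rm op}^2\big(\operatorname{tr}(I-A)_++\operatorname{tr}(I-B)_+\big).\tag{8}$$
To see this, replace $A$ by the smaller positive semidefinite matrix $I-(I-A)_+$, do the same for $B$, and expand. The term containing both positive parts is nonnegative.

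Let $J$ be an index set whose singular values lie in $[a,b]$, with $a>0$. Let $A$ and $B$ be the $J\times J$ blocks of $\operatorname{Cov}_\mu(u)$ and $\operatorname{Cov}_\nu(v)$. If $\Pi$ projects onto the positive eigenspace of $I-A$, then $0\preceq a^2S_J^{-1}\Pi S_J^{-1}\preceq I$. Pairing this matrix, padded with zeros, with $S^2-S\operatorname{Cov}_\mu(u)S$ shows that $a^2\operatorname{tr}(I-A)_+\le\Delta(\mu)$. The same holds for $B$. Thus (8) gives, for any signs,
$$\Big\|\,\overline{\textstyle\sum_{j\in J}\pm s_ju_jv_j}\,\Big\|_2^2\ge\sum_{j\in J}s_j^2-(b/a)^2\Delta_q.\tag{9}$$
In particular, $\|\overline H_l\|_2^2\ge\sigma_l^2-4\Delta_q$ for $l<n$. For $l=n$ this holds trivially. Summing proves the first assertion. It also gives $\zeta\ge n\Delta_q$ and
$$\big|\|\overline H_l\|_2^2-\sigma_l^2\big|\le\zeta\quad\text{for all }l.$$

It remains to show that $|\langle\overline H_l,\overline H_{l'}\rangle|=O(\zeta^{1/3})$ for $l<l'$. If $l'=n$, this follows from $\|\overline H_n\|_2^2\le2\zeta$. Otherwise put $i=l'-l$. Applying (9) to $H_l+H_{l'}$ and to $H_l-H_{l'}$ gives
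$$|\langle\overline H_l,\overline H_{l'}\rangle|=O(4^i\zeta).$$
This suffices when $2^{-i}\ge\zeta^{1/3}$.

For the remaining case, let $\Pi$ act in the variable $x$ as the projection of $L_2(\mu)$ onto the span of the centered $u_j$, $j\in J_l$. Let $A,B,D$ be the two covariance blocks and the singular value block for $J_{l'}$. Then
$$\|(I-\Pi)\overline H_{l'}\|_2^2=\operatorname{tr}(\tilde ADBD),$$
where $0\preceq\tilde A\preceq A$ and $A-\tilde A$ has rank at most $4^l$. Eigenvalue interlacing gives $\operatorname{tr}(I-\tilde A)_+\le\operatorname{tr}(I-A)_++4^l$. By (8), the displayed quantity is at least $\sigma_{l'}^2-4\Delta_q-4^{1-i}$. Hence $\|\Pi\overline H_{l'}\|_2^2\le2\zeta+4^{1-i}$. Since $\Pi\overline H_l=\overline H_l$, the inner product is $O(\sqrt\zeta+2^{-i})=O(\zeta^{1/3})$. ∎

### A.5 Exponentials of Stable Kernels

*Proof of Theorem 5.* For a kernel $Z$ with $|Z|\le1$, let $\beta$ be the largest conditional mean of $Z$ on a large rectangle. We prove that, uniformly in $Z$,
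$$\mathbb E_{q_0}[ZF_\tau(H)]\le\beta+\rho^{-2}+o(1).\tag{10}$$
By the minimax theorem, (10) gives a convex combination $K$ with the required error. Each function $1_R/q_0(R)$ in it has squared $L_2$ norm at most $e^{2t}$. An average of $\lceil e^{3t}\rceil$ independent samples is therefore within $e^{-t/2}$ of $K$ in expected $L_2$ norm. So (10) suffices.

We let $\tau$ vary in a fixed bounded interval containing $0$. Constants may depend on this interval and on $\rho$. The idea is to bound the left side of (10) by the value of an optimization problem, and to show that this value is almost independent of $\tau$.

**Step 1: from large sets to relative entropy.** Let $\mu$ be supported in $X_0$, and put $f=\mu/\mu_0$. The function $\omega(s)=\mu_0(f>s)$ is a probability density on $(0,\infty)$, and
$$\mu=\int_0^\infty\omega(s)\,\mu_0|_{\{f>s\}}\,ds .$$
Gibbs' inequality, with reference density $(1+s)^{-2}$, gives
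$$\int\omega\log\frac1\omega\le2\int\omega(s)\log(1+s)\,ds\le2\,\mathbb E_{\mu_0}[f\log(1+f)]\le2\,\mathrm{KL}(\mu\|\mu_0)+2 .$$
Thus sets that are not large have weight at most $(2\,\mathrm{KL}(\mu\|\mu_0)+2)/t$ in this mixture. The same holds on $Y_0$. By stability and convexity of $\Delta$, every product distribution $q$ on $X_0\times Y_0$ satisfies
$$\Delta_q\le3\delta+\frac{2\,\mathrm{KL}(q)}t,\qquad\mathbb E_qZ\le\beta+\frac{4\,\mathrm{KL}(q)+8}t.\tag{11}$$

**Step 2: the optimization problem.** Put
$$\lambda=n^7,\qquad\theta=n^{-2}r^{-1/2},\qquad\eta=n^{-11}r^{-1/2},$$
so that $\kappa=\eta/\theta=n^{-9}$ and $\eta t=n^9$. Let $\mathcal V$ consist of $H$ and the $2n$ kernels $H\pm H_l$. All of them have rank at most $r$. Define $M(\tau)$ as the maximum of
$$\Phi_\tau=\mathbb E_q\Big[ZF_\tau(U)-\lambda\Big(\sum_lU_l^2-1\Big)\Big]-\theta\sum_{V\in\mathcal V}\mathcal N_q(V)-\eta\,\mathrm{KL}(q),\qquad U=\sum_lU_l .$$
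The variables are a product distribution $q$ on $X_0\times Y_0$ and kernels $U_1,\dots,U_n$ such that each $U_l-H_l$ is additive.

For fixed $q$, write $U_l=\overline H_l+N_l$ with $N_l$ additive. Then
$$\mathbb E_q\sum_lU_l^2-1=\mathcal E_q+\sum_l\mathbb E_qN_l^2 .$$
Since $F_\tau$ is bounded, a maximum over the $N_l$ exists. At any such maximum, on the support of $q$,
$$N_l=\frac N{2\lambda}\quad\text{for all }l,\tag{12}$$
where $N$ is the projection of $ZF'_\tau(U)$ onto the additive kernels. In particular, $|N|=O(1)$. We may thus restrict the $N_l$ to a compact set, and the joint maximum is attained.

Taking $q=q_0|_{X_0\times Y_0}$ and $U_l=H_l$ gives
$$M(\tau)\ge\mathbb E_{q_0}[ZF_\tau(H)]-O(\lambda\delta+n\theta\sqrt r)=\mathbb E_{q_0}[ZF_\tau(H)]-O(1/n).\tag{13}$$

**Step 3: the variance at a maximizer.** By (13), every maximizer satisfies $\lambda\mathcal E_q+\eta\,\mathrm{KL}(q)\le O(1)$. On the other hand, Lemma 9 and (11) give
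$$\lambda\mathcal E_q\ge-4n^8\Delta_q\ge-\frac{12}n-\frac8n\,\eta\,\mathrm{KL}(q).$$
It follows that
$$\eta\,\mathrm{KL}(q)=O(1),\qquad\Delta_q=O(n^{-9}),\qquad-O(1/n)\le\lambda\mathcal E_q\le O(1).\tag{14}$$
Hence $\zeta=O(n^{-7})$ in Lemma 9, and $\|\overline H\|_2^2=1+o(1)$. Also, $\|\overline V\|_2=O(1)$ for all $V\in\mathcal V$. By (12), $U=\overline H+O(n^{-6})$ on the support of $q$.

**Step 4: the derivative in $\tau$.** At a maximizer, fix the $U_l$ and apply Lemma 8 with $G=ZF_\tau(U)-\lambda\sum_lU_l^2$. Its first bound gives $\mathbb E_q[G\overline H]=O(\eta\sqrt r)=o(1)$. Expanding by (12), we obtain
$$\mathbb E_q[ZF_\tau(U)\overline H]=\lambda\sum_l\mathbb E_q[\overline H_l^{\,2}\,\overline H]+\mathbb E_q[N\overline H^{\,2}]+\frac n{4\lambda}\mathbb E_q[N^2\overline H]+o(1).$$

The first term on the right is $O(\lambda n\kappa)=o(1)$. This follows from the second bound of Lemma 8 and the identity $6a^2b=(b+a)^3+(b-a)^3-2b^3$.

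For the second term, $N$ is the sum of its mean $\mathbb E_q[ZF'_\tau(U)]$ and two bounded mean-zero functions of one variable. The third bound of Lemma 8 and Step 3 show that this term is $\mathbb E_q[ZF'_\tau(U)]+o(1)$.

The third term is $O(n/\lambda)=o(1)$. Since $\partial_\tau F_\tau(w)=wF_\tau(w)-F'_\tau(w)$, we conclude that at every maximizer
$$\partial_\tau\Phi_\tau=\mathbb E_q\big[Z\big(UF_\tau(U)-F'_\tau(U)\big)\big]=o(1),$$
uniformly in $\tau$.

The function $M$ is a maximum of uniformly Lipschitz functions of $\tau$. Wherever it is differentiable, its derivative equals $\partial_\tau\Phi_\tau$ at any maximizer. Integrating gives $M(\tau)=M(0)+o(1)$.

**Step 5: the value at zero.** We have $F_0=\psi_\rho$. At a maximizer for $\tau=0$, Chebyshev's inequality, (11), and Step 3 give
$$M(0)\le\mathbb E_qZ+\rho^{-2}\,\mathbb E_qU^2-\lambda\mathcal E_q\le\beta+\rho^{-2}+o(1).$$
Together with (13) and Step 4, this proves (10). ∎

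### A.6 Inner Products on Large Rectangles

*Proof of Lemma 7.* Talagrand's inequality [14] states that a distribution whose relative entropy with respect to the standard Gaussian is at most $\ell$ can be coupled to that Gaussian with mean squared distance at most $2\ell$. It applies to the conditioned $x$ and $y$. Thus, for every orthogonal projection $\Pi$ of rank $j$,
$$\mathbb E\|\Pi x\|_2^2,\ \ \mathbb E\|\Pi y\|_2^2\le\big(\sqrt j+\sqrt{2\ell}\big)^2 .$$
Let $\Pi$ project onto the eigenvectors of $\mathbb E[yy^\top]$ with eigenvalue greater than $4$. Then $4j\le(\sqrt j+\sqrt{2\ell})^2$, so $j\le2\ell$. The variable $\tau=\langle\Pi x,\Pi y\rangle/\sqrt p$ therefore satisfies $\mathbb E|\tau|\le8\ell/\sqrt p$.

By the chain rule, the conditional distribution of $(I-\Pi)x$ given $\Pi x$ has mean relative entropy at most $\ell$. Applying Talagrand's inequality conditionally, write $(I-\Pi)x=x'+e$. Here $x'$ is standard Gaussian on $\ker\Pi$ and independent of $\Pi x$, and $\mathbb E\|e\|_2^2\le2\ell$. Independently, write $(I-\Pi)y=y'+e'$ in the same way. Then
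$$\langle x,y\rangle=\sqrt p\,\tau+\langle x',y'\rangle+\langle e,y\rangle+\langle x',e'\rangle .$$
Since $e\in\ker\Pi$, the last two terms have second moments at most $8\ell$ and $2\ell$.

Finally, $g=\langle x',y'\rangle/\|y'\|_2$ is standard normal and independent of $(\tau,y')$. Moreover,
$$\mathbb E\big(\|y'\|_2-\sqrt p\big)^2\le\frac{\mathbb E(\|y'\|_2^2-p)^2}p\le\frac{2p+j^2}p=O(\ell).$$
Dividing the expansion by $\sqrt p$ proves the lemma. ∎
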